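# Rank Recovery in Distributed Reduced Rank Regression with Limited Rounds and Bits

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how strong the signal must be for the rank of a reduced rank regression to be recovered when each machine sends $B$ bits in each of $T$ rounds. Let $n$ be the total sample size and $D=p+q$, where the numbers $p$ of predictors and $q$ of responses are comparable. For $D\le B\le D^2$ and polynomially many machines, the threshold for the smallest nonzero singular value is of order $\sqrt{D/n}\,(D^2/B)^{1/(4T)}$. We also find the threshold for $B<D$. The upper bound needs no moment of the noise, and the lower bound covers arbitrary messages. At the threshold, if $D\le B=o(D^2)$, the rank is found in $T$ rounds while $2T-1$ rounds give no nontrivial estimate of the coefficient matrix. The lower bound tracks a Gaussian approximation to the posterior through a matrix diffusion. It also extends the $d^2/\alpha^4$ sketching lower bound for the operator norm to any number of adaptive rounds.

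**Keywords** Reduced rank regression, Rank recovery, Communication constraints, Adaptive sketching

**MSC(2010)** 62H12, 62C20, 68Q17

## 1 Introduction

Reduced rank regression explains many responses through a few linear combinations of the predictors. Given independent and identically distributed pairs $(X_i,Y_i)\in\mathbb R^p\times\mathbb R^q$, the model is
$$Y_i=\mu+\Theta^\top X_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the slope matrix $\Theta\in\mathbb R^{p\times q}$ has a small unknown rank $r$. We treat the intercept $\mu$ as a nuisance and write $D=p+q$. The data are stored on $L$ machines, each holding $m=n/L$ observations.

Chen, Liu and Mao (2022) showed that $r$ can be recovered in this setting under heavy-tailed noise. Their method uses a constant number of rounds. It needs the smallest nonzero singular value $d_r(\Theta)$ to exceed the pooled level $\sqrt{D/n}$ by a logarithmic factor. In each round, however, every machine sends about $pq$ numbers, and the rank is read off an accurate estimate of $\Theta$. Since the rank is a single integer, we ask whether it can be had for less.

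In a *$(T,B)$-protocol*, the first machine is the center. In each of $T$ rounds it broadcasts a message of any length, and every other machine replies with $B$ bits. A reply may be any function of the local sample, the broadcasts so far, and public or private randomness. The center then outputs $\hat r$. We show that the critical size of $d_r(\Theta)$ is
$$\rho_{T,B}=\frac{D}{\sqrt{nb}}\Big(\frac{b^2}{B}\Big)^{1/(4T)},\qquad b=B\wedge D. \tag{1.2}$$
The upper bound holds uniformly in the number of machines, and the matching lower bound holds when $L\ge D^6$. There is no logarithmic gap.

The answer therefore has two parts. At the pooled signal level and with a constant number of rounds, messages of order $pq$ bits are necessary even if only the rank is wanted. With shorter messages, rank recovery is strictly easier than estimation. At signal level $\lambda\sqrt{D/n}$ and for $B\ge D$, the former needs $\lambda^{4T}B\gtrsim D^2$, whereas the latter needs $\lambda^{2T}B\gtrsim D^2$.

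Our main contribution is the lower bound. Below the threshold, the messages can already carry much information about the singular vectors while revealing almost nothing about whether the signal is present. Bounding that information thus cannot give (1.2). We instead follow the likelihood ratio of the mixture alternative through all adaptive rounds.

### 1.1 Notations

For a matrix $A$, let $d_i(A)$ be its $i$-th largest singular value, with $d_0=\infty$. Its spectral, Frobenius and trace norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. Put $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$ and $\mathcal D(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. A standard Gaussian matrix has independent $N(0,1)$ entries, $\varphi_\Sigma$ is the $N(0,\Sigma)$ density, and TV is total variation distance. The constants $c,C,C_0,\dots$ depend at most on the constant $K$ of Section 4. A subscript $T$ allows dependence on $T$ as well. Throughout, $D$ is sufficiently large.

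## 2 Related Work

Rank selection with pooled data was analyzed by Bunea et al. (2011) and Chen, Dong and Chan (2013). Distributed guarantees are given by Chen, Liu and Mao (2022) and, under contamination, by Hu et al. (2026). Both methods transmit full gradient matrices. Zhang et al. (2015) bound the total communication needed to approximate a generalized matrix rank for worst-case inputs, without a trade-off against rounds.

The closest lower bounds concern linear measurements of a spiked $d\times d$ matrix. Li and Woodruff (2016) proved that $\Omega(d^2/\alpha^4)$ nonadaptive measurements are needed to approximate the operator norm within a factor $\alpha$. Simchowitz et al. (2017) treat adaptive estimation and detection when each round is one matrix–vector product. For $B$ general measurements per round, Kacham and Woodruff (2023) show that *recovering* the spike takes $\Omega(\log(d^2/B)/\log\log d)$ rounds. Theorem 4.5 applies to the easier task of *detecting* the spike, has no $\log\log d$ loss, and gives the exact exponent for each $T$.

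Our algorithm combines known devices. Bilinear sketches of the spectrum appear in Andoni and Nguyen (2013). Braverman et al. (2018) compute a statistic of degree $2T$ in $T$ passes, and thereby approximate the Schatten $2T$-norm with $O_T(d^{1-1/(2T-1)})$ adaptive measurements. Corollary 4.6 shows that this number is optimal. We also use pairwise differencing (Honoré and Powell, 1994), quantization with a prescribed error law (Hegazy and Li, 2022), and random binning (Slepian and Wolf, 1973).

Our lower bound is inspired by stochastic localization (Eldan, 2013) and assumed-density filtering (Brigo et al., 1999). The passage from measurements to bits uses a two-candidate selection in the spirit of Barker (1965), and a bound on Gaussian barycenters as in Han et al. (2018).

## 3 Proposed Method

### 3.1 Local Robust Estimator

Each machine pairs its observations and forms the differences $x_i=X_{2i}-X_{2i-1}$ and $y_i=Y_{2i}-Y_{2i-1}$. Machine $k$ computes the matrix $\hat\Theta_k$ whose $j$-th column is
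$$\arg\min_{\theta\in\mathbb R^p}\sum_{i=1}^{m/2}\log\cosh(y_{ij}-x_i^\top\theta). \tag{3.1}$$
The loss has a bounded derivative, which handles heavy tails. Differencing makes the noise symmetric, so that no bias survives averaging over many machines.

### 3.2 Distributed Rank Estimator

The matrices $\hat\Theta_k$ are never transmitted. They are compressed to symmetric matrices $F_k$, with average $\bar F$. Two block power iterations give the center noisy versions of $\bar F^{T}\Omega$ and $\bar F^{T}\Omega'$ after $T$ rounds. Their inner product involves the power $\bar F^{2T}$, which explains the exponent in (1.2). Messages use the code of Lemma A.2, which spends $O(1)$ bits per entry and has exactly Gaussian error.

**Algorithm 1** Distributed Rank Estimator

**Input:** integers $1\le\ell\le h\le D$, the number of rounds $T$, and a constant $C_1$. Put $\delta=D/\sqrt{nh}$ and $\sigma=\delta\sqrt{L/h}$.

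1. Draw public standard Gaussian $S_1\in\mathbb R^{p\times h}$ and $S_2\in\mathbb R^{q\times h}$. Machine $k$ forms $F_k=\mathcal D(h^{-1}S_1^\top\hat\Theta_kS_2)$.
2. The center draws a standard Gaussian $V_0=\Omega\in\mathbb R^{2h\times\ell}$.
3. For $t=1,\dots,T$:
   - The center factors $V_{t-1}=QR$ with $Q^\top Q=I_\ell$ and broadcasts $Q$.
   - Machine $k$ encodes $F_kQ$ with fresh randomness. Using $F_1Q$ as side information, the center decodes $F_kQ+\sigma\Xi_k$, where $\Xi_k$ is standard Gaussian.
   - The center sets $V_t=L^{-1}\sum_{k=1}^L(F_kQ+\sigma\Xi_k)R$.
4. In the same rounds, run an independent copy of steps 2–3 from $\Omega'$ to obtain $V_T'$.

**Output:** $\hat r=\frac12\#\{i:\ d_i(V_T'^\top V_T)>(C_1\delta)^{2T}\sqrt{h\ell}\}$.

We count only communication. The decoder of Lemma A.2 uses exhaustive search.

## 4 Theoretical Properties

Fix a constant $K\ge4$. We use the following conditions.

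**(C1)** The vector $\varepsilon_i$ is independent of $X_i$ and has independent coordinates. For each $j$, $\Pr(|\varepsilon_{1j}-\varepsilon_{2j}|\le1)\ge1/K$.

**(C2)** $\operatorname{Cov}(X_i)\succeq I/K$, and $E\exp\{(a^\top(X_i-EX_i))^2/K\}\le2$ for all unit vectors $a$.

**(C3)** $1/K\le p/q\le K$, the local sample size $m\ge D^2$ is even, and $L\le e^{\sqrt D}$.

Condition (C1) allows Cauchy and asymmetric noise. Its marginal part follows from the density condition of Chen, Liu and Mao (2022), while independence across responses is an additional assumption. The bound on $m$ in (C3) is comparable to what their condition (C6) requires when the initial estimator is computed on one machine.

**Theorem 4.1.** *Assume (C1)–(C3), and let $C_1$ and then $C_2$ be sufficiently large. Algorithm 1 is a $(T,C_0h\ell)$-protocol. If $\ell\ge32r$ and*
$$d_r(\Theta)\ge C_2\frac{D}{\sqrt{nh}}\Big(\frac h\ell\Big)^{1/(4T)},$$
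*then $\Pr(\hat r\ne r)\le Ce^{-c\ell}+CLTe^{-ch}$.*

No protocol does better, even in the *Gaussian model*, where $\mu=0$, $X_i\sim N(0,I_p)$ and $\varepsilon_i\sim N(0,I_q)$.

**Theorem 4.2.** *Consider the Gaussian model under (C3), with $L\ge D^6$ and $D\le B\le D^2$. Every $(T,B)$-protocol has $\Pr(\hat r\neq r)\ge0.4$ either at $\Theta=0$ or at some rank-one $\Theta$ with $d_1(\Theta)\ge c\rho_{T,B}$. For fixed $T$, the same holds for $1\le B<D$ with $c_T$ in place of $c$.*

For $\bar r\ge1$, let $\Delta^*$ be the infimum of those $\Delta$ for which some $(T,B)$-protocol errs with probability at most $1/4$ in every model satisfying (C1), (C2), $r\le\bar r$ and $d_r(\Theta)\ge\Delta$.

**Corollary 4.3.** *Assume (C3) and $L\ge D^6$. If $C\bar rD\le B\le D^2$, then*
$$\Delta^*\asymp\rho_{T,B}$$
*uniformly in $T$ and $\bar r$. For fixed $T$ and $\bar r$, this holds for $C\log L\le B\le D^2$, with all constants allowed to depend on $T$ and $\bar r$.*

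In particular, reaching the pooled signal level with $B=D^{2-\epsilon}$ bits, $0<\epsilon<1$, takes order $\log D$ rounds. For comparison we record a bound for estimation. It follows from the round-by-round information argument of Simchowitz et al. (2017) and Kacham and Woodruff (2023).

**Proposition 4.4.** *Consider the Gaussian model under (C3), with $L\ge D^6$, $B\ge D$ and $T$ fixed. Let $\Theta=\lambda\sqrt{D/n}\,uv^\top$, where $\lambda\ge1$ and $u,v$ are independent uniform unit vectors. If $\lambda^{2T}B=o(D^2)$, every estimate produced by a $(T,B)$-protocol satisfies $\|\hat\Theta-\Theta\|_F\ge(1-o_P(1))\|\Theta\|_F$.*

Take $B=o(D^2)$ and $\lambda\asymp(D^2/B)^{1/(4T)}$, the level at which the rank is recovered in $T$ rounds. The proposition then still applies to protocols with $2T-1$ rounds.

Theorem 4.2 rests on a result that involves no machines. A *$(T,B,\gamma)$-scheme* for an unknown $W\in\mathbb R^{p\times q}$ runs for $T$ rounds. In each round it uses its past observations and an independent seed to choose a fixed finite number of matrices $M_i$ such that
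$$\sum_i\langle M_i,G\rangle^2\le\gamma\|G\|_F^2\ \text{ for all }G,\qquad \sum_i\|M_i\|_F^2\le\gamma B. \tag{4.1}$$
It then observes each $\langle M_i,W\rangle$ with independent $N(0,1)$ noise. Let $P_W$ be the law of its record.

**Theorem 4.5.** *Let $u\sim N(0,I_p)$ and $v\sim N(0,I_q)$ be independent. For all $p,q$, every $(T,B,\gamma)$-scheme satisfies*
$$\mathrm{TV}\big(P_0,\ E_{u,v}P_{uv^\top}\big)\le C^T\gamma\sqrt B\,\{1+\gamma(B\wedge D)\}^{T-1},$$
*where $C$ is an absolute constant.*

**Corollary 4.6.** *Suppose an algorithm makes $T$ adaptive rounds of $B\ge1$ exact linear measurements of a $d\times d$ matrix $A$, with $d$ large, and succeeds with probability $3/4$ for every $A$.*

*(a) If it approximates $\|A\|$ within a factor $\alpha\geq1$, that is, outputs a number in $[\|A\|,\alpha\|A\|]$, then $B\ge d^2/(C\alpha)^{4T}$ and $B\ge c_T(d/\alpha^2)^{2T/(2T-1)}$.*

*(b) If it approximates the Schatten $2T$-norm within a factor $2$, then $B\ge c_Td^{1-1/(2T-1)}$.*

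## 5 Conclusion

We have found the order of the signal needed for rank recovery as a function of rounds and bits. The main restriction is the requirement $L\ge D^6$ in the lower bound for arbitrary messages, which enters only through Lemma A.3. Some such condition is necessary, since the center alone recovers the rank at signal level $\sqrt{D/m}$. We have not determined the threshold for a moderate number of machines, or for very unequal $p$ and $q$.

## Appendix

We use standard sub-Gaussian, net and Gaussian matrix bounds, as in Vershynin (2018).

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *With probability at least $1-e^{-D/2}$,*
$$\max_k\|\hat\Theta_k-\Theta\|\le C\sqrt{D/m},\qquad \Big\|L^{-1}\sum_k\hat\Theta_k-\Theta\Big\|\le C\sqrt{D/n}.$$

*Proof.* Let $\xi_{ij}$ be the differenced noise. Put $\Gamma=Ex_1x_1^\top$, $w_j=E\operatorname{sech}^2\xi_{1j}\in[c,1]$ and $\epsilon=\sqrt{D/m}\le D^{-1/2}$. Fix a machine $k$ and a response $j$, and let $\Psi(e)=\frac2m\sum_ix_i\tanh(\xi_{ij}-x_i^\top e)$. Define $\mathcal E_{kj}$ as the event
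$$\|\Psi(0)\|\le C\epsilon,\qquad\Big\|\frac2m\sum_i\operatorname{sech}^2(\xi_{ij})x_ix_i^\top-w_j\Gamma\Big\|\le C\epsilon,\qquad\sup_{\|a\|=1}\frac2m\sum_i|a^\top x_i|^3\le C.$$
It has probability at least $1-Ce^{-D}$. The first two bounds follow from Bernstein's inequality and a net. For the third, $|a^\top x_i|$ is stochastically dominated by $C(1+|N(0,1)|)$. By Gaussian concentration, the $\ell_3$ norm of $(a^\top x_i)_i$ exceeds $C(m^{1/3}+\sqrt z)$ with probability at most $e^{-z}$. Take $z=CD$ and a $1/2$-net.

On $\mathcal E_{kj}$, Taylor's formula and Hölder's inequality give
$$\|\Psi(e)-\Psi(0)+w_j\Gamma e\|\le C(\epsilon\|e\|+\|e\|^2).$$
Hence $e^\top\Psi(e)<0$ on a sphere of radius $C'\epsilon$. By strict convexity, the error $e_{kj}$ of (3.1) lies inside that sphere. Therefore
$$e_{kj}=(w_j\Gamma)^{-1}\Psi(0)+R_{kj},\qquad\|R_{kj}\|\le C\epsilon^2.$$

The linear terms average to $\Gamma^{-1}\frac2n\sum_ix_i\eta_i^\top$, where $\eta_{ij}=w_j^{-1}\tanh\xi_{ij}$. The vectors $x_i$ and $\eta_i$ are independent, centered and sub-Gaussian. So this matrix has norm at most $C\sqrt{D/n}$ with probability at least $1-e^{-D}$.

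Changing the sign of $(\xi_{ij})_i$ preserves $\mathcal E_{kj}$ and changes the sign of $R_{kj}$. Given the covariates, the vectors $R_{kj}1_{\mathcal E_{kj}}$ are thus independent, centered and bounded by $C\epsilon^2$. By the bounded differences inequality, the norm of their average over $k$ is sub-Gaussian at scale $C\epsilon^2/\sqrt L$. The sum over $j$ of these squared norms is at most $CD\epsilon^4/L\le CD/n$ with probability at least $1-e^{-D}$.

The same argument applies to each single machine. A union bound finishes the proof. ∎

**Lemma A.2.** *For every $C'$ there is a $C''$ with the following property. Using public randomness, any $y\in\mathbb R^N$ can be mapped to a vector $\tilde y\sim N(y,\sigma^2I)$ and a message of $C''N$ bits. A receiver holding $y'$ with $\|y-y'\|\le C'\sigma\sqrt N$ recovers $\tilde y$ from the message with probability at least $1-2e^{-N}$.*

*Proof.* Let $\sigma=1$. Draw independent $R_i\sim\chi_3$ and $U_i\sim\mathrm{Unif}[0,1]$, and put
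$$j_i=\lfloor y_i/(2R_i)+U_i\rfloor,\qquad\tilde y_i=2R_i(j_i-U_i+1/2).$$
Given $R_i$, the error $\tilde y_i-y_i$ is uniform on $[-R_i,R_i]$. So is a coordinate of a standard Gaussian vector in $\mathbb R^3$ given its length. Hence the error is $N(0,1)$.

The receiver computes $j'$ from $y'$ in the same way. Since $ER_i^{-1}<1$,
$$E\prod_i(1+|j_i-j_i'|)\le\prod_i(2+|y_i-y_i'|)\le(2+C')^N.$$
With probability at least $1-e^{-N}$, the product is at most $\{e(2+C')\}^N$. As $\sum_{z\in\mathbb Z}(1+|z|)^{-2}<3$, at most $\{3e^2(2+C')^2\}^N$ integer vectors obey this bound. A public random hash of $C''N$ bits identifies $j$ among them with probability at least $1-e^{-N}$. ∎

*Proof of Theorem 4.1.* Let $A$ be a fixed $a\times a'$ matrix, and let $G,G'$ be independent standard Gaussian matrices with $l\le a+a'$ columns. With probability at least $1-Ce^{-cl}$,
$$\|G^\top AG'\|\le C\sqrt{(a+a')l}\,\|A\|,\qquad d_j(G^\top AG')\ge\tfrac l4d_j(A)\quad\text{if }\operatorname{rank}A=j\le\tfrac l{16}. \tag{A.1}$$
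For the first bound, condition on $AG'$, which has rank at most $l$. The second follows from the least singular value bound for an $l\times j$ Gaussian matrix.

Let $F=\mathcal D(h^{-1}S_1^\top\Theta S_2)$. By Lemma A.1 and (A.1), outside an event of probability $CLe^{-ch}$,
$$\|\bar F-F\|\le C\delta,\qquad\max_k\|F_k-F_1\|\le C\sqrt L\,\delta,$$
and $F$ has rank $2r$ with $f:=d_{2r}(F)\ge d_r(\Theta)/4$. Then $\|(F_k-F_1)Q\|_F\le C\sigma\sqrt{2h\ell}$, so Lemma A.2 applies with $N=2h\ell$. This gives the bit count. At a cost $4LTe^{-N}$ in probability, we may analyze the process in which decoding never fails.

That process has the law of $V_t=(\bar F+G_t)V_{t-1}$, where the $G_t$ are independent matrices with $N(0,\delta^2/h)$ entries. Therefore
$$V_T'^\top V_T=\Omega'^\top A\Omega,\qquad A=A_{2T}\cdots A_1,$$
with $A$ independent of $(\Omega,\Omega')$. Outside a further event of probability $CTe^{-ch}$, every factor satisfies $\|A_j-F\|\le\delta':=C\delta$. We may assume $f\ge3\delta'$.

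Let $P$ project onto the range of $F$, and consider the cone $\{x:\|(I-P)x\|\le\|Px\|\}$. For nonzero $x$ in the cone,
$$\|PA_jx\|\ge(f-\sqrt2\delta')\|Px\|\ge\tfrac f2\|Px\|\ge\sqrt2\delta'\|Px\|\ge\|(I-P)A_jx\|.$$
So the cone is invariant, and $d_{2r}(A)\ge(f/2)^{2T}$.

If $PAx=0$, no nonzero iterate $x_j=A_j\cdots A_1x$ lies in the cone. Hence $\|x_j\|\le\sqrt2\|(I-P)x_j\|\le\sqrt2\delta'\|x_{j-1}\|$. Such $x$ form a subspace of codimension at most $2r$, so $d_{2r+1}(A)\le(\sqrt2\delta')^{2T}$.

Split $A$ into its top $2r$ singular components and the rest, and apply (A.1) to each part. For large $C_1$, with probability at least $1-Ce^{-c\ell}$,
$$d_{2r+1}(\Omega'^\top A\Omega)\le(C_1\delta)^{2T}\sqrt{h\ell},\qquad d_{2r}(\Omega'^\top A\Omega)\ge\tfrac\ell4(f/2)^{2T}-(C_1\delta)^{2T}\sqrt{h\ell}.$$
For large $C_2$, the signal condition puts the last expression above the threshold. ∎

### A.2 Proofs of Theorem 4.5 and Corollary 4.6

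*Proof of Theorem 4.5.* Let $x=(u,v)\sim N(0,I_D)$ and $H_i=\mathcal D(M_i)$. Then $\langle M_i,uv^\top\rangle=\frac12x^\top H_ix$ and $\operatorname{tr}H_i=0$. After doubling $\gamma$, the $H_i$ satisfy (4.1) for all $D\times D$ matrices $G$. Put
$$a=1+\gamma(B\wedge D),\qquad C_*=4e^{12},\qquad\epsilon=\gamma^2B(C_*a^2)^{T-1}.$$
It suffices to prove $\mathrm{TV}\le C\sqrt\epsilon$ when $\epsilon\le1$.

**Step 1: a matrix diffusion.** Let round $t$ occupy the time interval $[t-1,t)$, during which we observe
$$dy_i=\tfrac12x^\top H_ix\,ds+d\beta_i,$$
with independent Brownian motions $\beta_i$. The increments over a round reproduce the original observations. The $H_i$ are constant within each round.

All expectations below are under the null, where the $y_i$ are Brownian motions. The likelihood ratio for a given $x$ is the martingale
$$d\Lambda_s(x)=\Lambda_s(x)\sum_i\tfrac12x^\top H_ix\,dy_i,\qquad\Lambda_0=1.$$
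The likelihood ratio of the mixture is $\bar\Lambda_s=\int\Lambda_s\varphi_I\,dx$. We approximate $\Lambda_s\varphi_I$ by $Z_s\varphi_{\Sigma_s}$, where
$$d\Sigma=\sum_i\Sigma H_i\Sigma\,dy_i,\qquad dZ=Z\sum_i\tfrac12\operatorname{tr}(H_i\Sigma)\,dy_i,\qquad\Sigma_0=I,\quad Z_0=1.$$
While $\Sigma$ is positive definite, $\operatorname{tr}\Sigma$ is a positive local martingale, so its paths are bounded. The paths of $\Sigma^{-1}$ are then bounded too, because $d\Sigma^{-1}=-\sum_iH_i\,dy_i+\sum_iH_i\Sigma H_i\,ds$. Hence $\Sigma$ exists and is positive definite on $[0,T]$.

**Step 2: five functions of $\Sigma$.** With the matrices of the current round, put
$$A=\sum_iH_i^2,\qquad\tilde H_i=\Sigma^{1/2}H_i\Sigma^{1/2},\qquad J=\sum_i\tilde H_i\otimes\tilde H_i,$$
and define
$$\phi=\|\Sigma-I\|_F^2,\qquad\psi=\operatorname{tr}\{A(\Sigma-I)^2\},\qquad\chi=\operatorname{tr}(A\Sigma A\Sigma),$$
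$$\zeta=\sum_i(\operatorname{tr}\tilde H_i)^2,\qquad\omega=\sum_{i,j}\langle\tilde H_i,\tilde H_j\rangle^2=\|J\|_F^2.$$

For positive semidefinite $G,G'$, let $\mathcal S(G,G')=\sum_i\operatorname{tr}(GH_iG'H_i)$. Spectral decomposition and (4.1) give
$$0\le\mathcal S(G,G')\le\gamma\operatorname{tr}G\operatorname{tr}G',\qquad\mathcal S(G,I)=\operatorname{tr}(AG). \tag{A.2}$$
In particular $\|A\|\le\gamma D$. Also $\operatorname{tr}A\le\gamma B$, so $\|A\|\le a$.

The drift $\mathcal Gf$ of a polynomial $f(\Sigma)$ is the coefficient of $z^2$ in $\sum_if(\Sigma+z\Sigma H_i\Sigma)$. Write $\tilde A=\Sigma^{1/2}A\Sigma^{1/2}$. Using (A.2) and $\Sigma^2\preceq2I+2(\Sigma-I)^2$, we obtain
$$\begin{aligned}
\mathcal G\phi&=\mathcal S(\Sigma^2,\Sigma^2)\le4(\gamma B+2\psi+\gamma\phi^2),\\
\mathcal G\psi&=\mathcal S(\Sigma A\Sigma,\Sigma^2)\le2\chi+4\gamma\phi(\gamma B+\psi),\\
\mathcal G\chi&=\operatorname{vec}(\tilde A)^\top J\operatorname{vec}(\tilde A)\le\sqrt\omega\,\chi,\\
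\mathcal G\zeta&=\omega,\qquad\mathcal G\omega\le6\omega^{3/2}.
\end{aligned}\tag{A.3}$$

To see the last inequality, let $w=\sum_i\operatorname{vec}\tilde H_i\otimes\operatorname{vec}\tilde H_i$, so that $\|w\|^2=\omega$. Then
$$\omega(\Sigma+z\Sigma H_l\Sigma)=w^\top(I+z\tilde H_l)^{\otimes4}w.$$
Summed over $l$, the coefficient of $z^2$ consists of six quadratic forms in $w$. In each, $J$ acts on two of the four tensor factors, so each is at most $\|J\|\omega\le\omega^{3/2}$.

The large number $a$ does not appear in (A.3). It is paid only when the $H_i$ change, through the following bounds. Let $V=\gamma B+a\phi$. For any admissible $H_i$,
$$\psi\le V,\qquad\chi\le\operatorname{tr}(A^2\Sigma^2)\le2aV,\qquad\zeta=\sum_i\langle H_i,\Sigma-I\rangle^2\le\gamma V. \tag{A.4}$$
If $\gamma\phi\le1$, then (4.1) and the first line of (A.3) also give
$$\omega=\sum_{i,j}\langle H_i,\Sigma H_j\Sigma\rangle^2\le\gamma\,\mathcal S(\Sigma^2,\Sigma^2)\le12\gamma V. \tag{A.5}$$

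**Step 3: growth over the rounds.** Let $\tau$ be the first time $s<T$ at which
$$\omega_s\ge1,\qquad\text{or}\quad Z_s\ge2,\qquad\text{or}\quad s\le T-1\ \text{and}\ \gamma\phi_s\ge1.$$
Put $\tau=T$ if there is no such time. Let $v_t=EV_{t\wedge\tau}$, so that $v_0=\gamma B$.

Suppose $f\ge0$ and $\mathcal Gf\le Cf$ before $\tau$. Within a round, $e^{-Cs}f(\Sigma_s)$ stopped at $\tau$ is a nonnegative local supermartingale. The conditional mean of the stopped $f$ therefore grows by at most a factor $e^C$ during that round.

In a round $t\le T-1$, apply this to $U=\gamma B+\phi+\psi+\chi$. By (A.3), $\mathcal GU\le12U$ before $\tau$. By (A.4), $U\le4aV$, and clearly $V\le aU$. Hence $v_t\le C_*a^2v_{t-1}$, which yields
$$\gamma v_{t-1}\le\epsilon\,C_*^{\,t-T},\qquad1\le t\le T. \tag{A.6}$$

In every round $t\le T$, we have $\mathcal G(\omega+\zeta)\le7(\omega+\zeta)$ before $\tau$. On $\{\tau\ge t-1\}$, continuity gives $\gamma\phi_{t-1}\le1$, so (A.4) and (A.5) apply at the start of the round. With the matrices of round $t$, it follows that
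$$E[(\omega+\zeta)_{s\wedge\tau};\ \tau\ge t-1]\le13e^7\epsilon\,C_*^{\,t-T},\qquad t-1\le s\le t. \tag{A.7}$$
Summing geometric series, we get
$$E\int_0^\tau(\sqrt\omega+\zeta)\,ds\le C\sqrt\epsilon,\qquad E(Z_\tau-1)^2=\tfrac14E\int_0^\tau Z^2\zeta\,ds\le C\epsilon. \tag{A.8}$$
Markov's inequality with (A.7), (A.8) and (A.6) handles the three stopping rules in turn. Thus $P_0(\tau<T)\le C\epsilon$.

**Step 4: the approximation error.** Let $\xi=\Sigma^{-1/2}x$, and let $\mathrm{He}_j=\nabla^j\varphi_I/\varphi_I$, $j=2,4$, be the Hermite tensors. The heat equation states that $\partial_z\varphi_{\Sigma+zG}=\frac12\langle G,\nabla^2\varphi_{\Sigma+zG}\rangle$. With Itô's formula it gives
$$\frac{d\varphi_\Sigma(x)}{\varphi_\Sigma(x)}=\frac12\sum_i\langle\tilde H_i,\mathrm{He}_2(\xi)\rangle\,dy_i+\frac18\langle J,\mathrm{He}_4(\xi)\rangle\,ds.$$
Here $\langle\tilde H_i,\mathrm{He}_2(\xi)\rangle=x^\top H_ix-\operatorname{tr}(H_i\Sigma)$. So $\nu_s=Z_s\varphi_{\Sigma_s}$ satisfies
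$$\frac{d\nu}{\nu}=\frac{d\Lambda}{\Lambda}+\varrho\,ds,\qquad\varrho=\frac18\langle J,\mathrm{He}_4(\xi)\rangle+\frac14\Big\langle\sum_i(\operatorname{tr}\tilde H_i)\tilde H_i,\ \mathrm{He}_2(\xi)\Big\rangle. \tag{A.9}$$
For a tensor $R$ of order $j$, $\int\langle R,\mathrm{He}_j\rangle^2\varphi_I\le j!\|R\|_F^2$. By Cauchy–Schwarz, $\|\sum_i(\operatorname{tr}\tilde H_i)\tilde H_i\|_F^2\le\zeta\sqrt\omega$. Consequently
$$\int|\varrho|\,\varphi_\Sigma\,dx\le\tfrac{\sqrt{24}}8\sqrt\omega+\tfrac{\sqrt2}4(\zeta\sqrt\omega)^{1/2}\le\sqrt\omega+\zeta.$$

By (A.9), $d(\nu/\Lambda)=(\nu/\Lambda)\varrho\,ds$. That is,
$$\nu_\tau-\Lambda_\tau\varphi_I=\int_0^\tau\nu_s\varrho_s\frac{\Lambda_\tau}{\Lambda_s}\,ds.$$
On $\{s<\tau\}$, the ratio $\Lambda_\tau/\Lambda_s$ has conditional mean one given the past at time $s$. Take absolute values and expectations, and integrate over $x$. Since $Z\le2$ before $\tau$, (A.8) gives
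$$E|Z_\tau-\bar\Lambda_\tau|\le2E\int_0^\tau(\sqrt\omega+\zeta)\,ds\le C\sqrt\epsilon.$$
Finally,
$$\mathrm{TV}\le E(1-\bar\Lambda_T)_+\le P_0(\tau<T)+E|1-Z_\tau|+E|Z_\tau-\bar\Lambda_\tau|\le C\sqrt\epsilon.\qquad∎$$

*Proof of Corollary 4.6.* Let $G$ be standard Gaussian and $\gamma=400\alpha^2/d$. With probability tending to one, $\|G\|\le3\sqrt d$ and $\|G+\sqrt\gamma\,uv^\top\|\ge7\alpha\sqrt d$. The algorithm in (a) therefore distinguishes these two inputs. So does the algorithm in (b), with $\alpha=d^{1/(2T)}$, because the Schatten norm of $G$ is then at most $3\alpha\sqrt d$.

Orthonormalize each query against all earlier ones. The contributions of $G$ become independent $N(0,1)$ variables, and the algorithm becomes a $(T,B,\gamma)$-scheme for $uv^\top$. Theorem 4.5 gives
$$1/3\le C^T\gamma\sqrt B\,\{1+\gamma(B\wedge2d)\}^{T-1}.$$
The right side is at most $(C\alpha^2)^T\sqrt B/d$, which proves the first bound. If $\gamma=zB^{-1+1/(2T)}$ with $z\le1$, it is also at most $C_Tz$. Hence $\gamma\ge c_TB^{-1+1/(2T)}$, which proves the other two. ∎

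### A.3 Proofs of Theorem 4.2, Corollary 4.3 and Proposition 4.4

**Lemma A.3.** *Consider the Gaussian model under (C3) with $L\ge D^6$, and let $0<\alpha<1$. For every $(T,B)$-protocol there is a $(T,T^2B/\alpha,Cn)$-scheme for $\Theta$ that, for every $\Theta$, reproduces the law of the protocol's output within total variation*
$$\alpha+CT/D+CT^{3/2}n\|\Theta\|_*^2/D^2.$$

*Proof.* We may assume $n\|\Theta\|_*^2\le D^2$. Put $W=2\sqrt m\,\Theta$ and $\eta=4\sqrt D\|W\|_*$. Then
$$\eta^2\sqrt L\le64n\|\Theta\|_*^2/D^2,\qquad\eta\le8D^{-3/2}. \tag{A.10}$$

**Step 1: reduction to bounded matrices.** Give machine $k$ the matrix $G_k=W+Z_k$, with $Z_k$ standard Gaussian. It can draw a Gaussian design $X\in\mathbb R^{m\times p}$ and a standard Gaussian $Z'$, and form
$$(2\sqrt m)^{-1}XG_k+\{I-XX^\top/(4m)\}^{1/2}Z'.$$
This has the correct conditional law of the responses whenever $\|X\|\le2\sqrt m$, which fails with probability at most $e^{-D}$.

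Replace $G_1$ by $Z_1$. For $k\ge2$, replace the law of $G_k$ by its conditional law $Q_W$ given $\|G_k\|\le4\sqrt D$. All these changes cost at most $2Le^{-D}+\eta\le C/D$ in total variation. Now $dQ_W/dQ_0\propto e^{\langle G,W\rangle}$, and $|\langle G,W\rangle|\le\eta$ on the support.

All randomness other than $G_2,\dots,G_L$ has a law free of $\Theta$. Put it in the seed and condition on it, so that the protocol is deterministic.

**Step 2: one measurement per message.** The history $\mathcal H$ before a round confines each $G_k$ to a set $\mathcal R_k$, and the $G_k$ remain independent given $\mathcal H$. The next message $z$ of machine $k$ partitions $\mathcal R_k$ into cells. Let $p_k^W(z)$ be the conditional probability of a cell under $Q_W$. Let $\mu_k(z)$ and $\mu_k$ be the barycenters under $Q_0$ of that cell and of $\mathcal R_k$. Expanding the exponential gives, uniformly in $z$,
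$$p_k^W(z)=p_k^0(z)\{1+\langle\mu_k(z)-\mu_k,W\rangle+O(\eta^2)\}.$$

The scheme draws $z_k,z_k'$ independently from $p_k^0$ and sets
$$N_k=\sqrt{\pi/2}\,\{\mu_k(z_k)-\mu_k(z_k')\}.$$
It observes $\langle N_k,W\rangle$ with standard normal noise, which is a measurement of $\Theta$ with $M_k=2\sqrt mN_k$. It uses $z_k$ as the message if the observation is positive, and $z_k'$ otherwise. The normal distribution function satisfies $2\Phi(y)=1+\sqrt{2/\pi}\,y+O(|y|^3)$. So the message equals $z$ with probability
$$p_k^0(z)\{1+\langle\mu_k(z)-\mu_k,W\rangle+O(\eta^3)\}.$$
The Kullback–Leibler divergence between the true and simulated messages is thus $O(\eta^4)$. By the chain rule and Pinsker's inequality, the two transcripts are within total variation $\delta_0=C\eta^2\sqrt{LT}$.

**Step 3: the constraints (4.1).** Fix a round, and first let $\mathcal H$ have its true law.

A set of Gaussian measure $p_0$ has a barycenter $\bar\mu$ with $\|\bar\mu\|_F^2\le2\log(1/p_0)$. Indeed, Jensen's inequality gives $\exp(\|\bar\mu\|_F^2)\le p_0^{-1}\exp(\|\bar\mu\|_F^2/2)$. The Gaussian measure of the cell of $z_k$ is at least half its $Q_0$-measure. The latter is the product of the successive null probabilities $p_k^0$ of at most $T$ messages of machine $k$. Since $p_k^W\le e^{2\eta}p_k^0$, each factor has expected negative logarithm at most $e^{2\eta}B\log2$. Therefore $E\|N_k\|_F^2\le CTB$, and
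$$\Pr\Big(\sum_k\|N_k\|_F^2>CLT^2B/\alpha\Big)\le\alpha/T.$$

Next let $g_k=\operatorname{vec}G_k$ and $n_k=\operatorname{vec}N_k$. Their squared norms are at most $CD^2$. We have $E_Wg_kg_k^\top\preceq4I$, and
$$E[n_kn_k^\top\mid\mathcal H]\preceq\pi E_0[g_kg_k^\top\mid G_k\in\mathcal R_k]\preceq\pi e^{2\eta}E_W[g_kg_k^\top\mid\mathcal H].$$
By independence, $\sum_kg_kg_k^\top$ differs from its mean by at most $CD^2\sqrt L$ in expected Frobenius norm. By Jensen's inequality, so does $\sum_kE_W[g_kg_k^\top\mid\mathcal H]$. Given $\mathcal H$ the $n_k$ are independent, so the same bound holds for the deviation of $\sum_kn_kn_k^\top$ from its conditional mean. Hence
$$\Pr\Big(\Big\|\sum_kn_kn_k^\top\Big\|>CL\Big)\le CD^2/\sqrt L\le C/D.$$

Under the simulated history, (4.1) with the stated parameters thus fails in a given round with probability at most $\alpha/T+C/D+\delta_0$. Let the scheme stop measuring as soon as it would fail. Summing over the rounds and using (A.10) proves the lemma. ∎

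*Proof of Theorem 4.2.* Let $\Theta=2c\rho_{T,B}\,uv^\top/\sqrt{pq}$, with $u,v$ standard Gaussian. With probability $1-o(1)$, $c\rho_{T,B}\le\|\Theta\|\le4c\rho_{T,B}$. It suffices to show that the laws of the output under this mixture and under $\Theta=0$ are within total variation $0.1$.

Put $\kappa=(b^2/B)^{1/(2T)}\ge1$, so that $n\rho_{T,B}^2=D^2\kappa/b$ and $\sqrt B/b=\kappa^{-T}$. Lemma A.3 with $\alpha=0.01$ gives a $(T,100T^2B,\gamma)$-scheme for $uv^\top$, where $\gamma=c'\kappa/b$ and $c'=Cc^2$. Under either hypothesis its simulation error is at most
$$0.01+CT/D+CT^{3/2}c^2\kappa/b+o(1). \tag{A.11}$$

Suppose $B\ge D$. Theorem 4.5 bounds the total variation for the scheme by $c'C_3^T(\kappa^{-1}+c')^{T-1}$, for some $C_3\ge1$. There are two cases.

- If $\kappa\ge2C_3$ and $c'\le1/(2C_3)$, this bound is at most $c'C_3$. Since $\kappa^{2T}\le D$, we have $T\le\log D$ and $\kappa\le\sqrt D$. So (A.11) is $0.01+o(1)$.
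- If $\kappa<2C_3$, even the pooled data do not suffice. Up to total variation $o(1)$ they can be generated from the matrices $W+Z_k$ in Step 1 of Lemma A.3. Their average is a sufficient statistic and is a $(1,pq,4n)$-scheme for $\Theta$. Theorem 4.5 with $T=1$ gives the bound $Cc'\kappa$.

In both cases a small $c$ proves the claim.

Suppose $B<D$ and $T$ is fixed. Theorem 4.5 gives $C_Tc'\kappa^{1-T}(1+\kappa)^{T-1}\le C_Tc'$. Since $\kappa\le b$, (A.11) is at most $0.01+C_Tc^2+o(1)$. Take $c=c_T$ small. ∎

*Proof of Corollary 4.3.* The lower bounds are Theorem 4.2. If $B\ge C\bar rD$, apply Theorem 4.1 with $h=D$ and $\ell=\lfloor B/(C_0D)\rfloor$. Use at most $\lceil\log D\rceil$ rounds, since further rounds change $\rho_{T,B}$ only by a bounded factor. For smaller $B$, let $\ell$ be a large constant multiple of $\bar r$ and take $h=D\wedge\lfloor B/(C_0\ell)\rfloor$. ∎

*Proof of Proposition 4.4.* Apply Lemma A.3 with $\alpha\to0$ so slowly that $B'=T^2B/\alpha$ satisfies $\lambda^{2T}B'=o(D^2)$. The simulation error tends to zero because $\lambda^2=o(D)$. We obtain a $(T,B',\gamma)$-scheme for $uv^\top$ with $\gamma=C\lambda^2D$.

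Let $I_t$ be the mutual information between $(u,v)$ and the record after round $t$. For fixed matrices obeying (4.1), let $f=(\sum_i\langle M_i,uv^\top\rangle^2)^{1/2}$. This function is $\sqrt{2\gamma}$-Lipschitz on the product of the spheres, and $Ef^2\le\gamma B'/(pq)$. Spherical concentration gives $\log Ee^{cDf^2/\gamma}\le CB'/D$. By the Donsker–Varadhan inequality, the adaptively chosen matrices of round $t$ satisfy
$$Ef^2\le C(\gamma/D)(I_{t-1}+B'/D).$$
Since $I_t\le I_{t-1}+\frac12Ef^2$, we get $I_T\le(C\lambda^2)^TB'/D=o(D)$.

Apply the same inequality to the single matrix $\hat\Theta/\|\hat\Theta\|_F$, taken as zero if $\hat\Theta=0$, with $\gamma=1$. It shows that the cosine of the angle between $\hat\Theta$ and $\Theta$ tends to zero in probability, which proves the claim. ∎
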